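\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{define}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\aug}{\mathrm{aug}}

\title{A short proof of universal approximation for\\ forced Hamiltonian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Brantner and Tyranowski that Generalized Forced Hamiltonian Neural Networks (GFHNNs) approximate every Lagrange-d'Alembert map in the $C^r$ topology on compact sets. The proof rests on one identity: a map whose derivative is close to the identity matrix is exactly a composition of two Lagrange-d'Alembert-Euler maps. This identity replaces both the $C^r$ error analysis of numerical integrators and Turaev's theorem on H\'enon-like maps, on which the original proof is built. The argument applies equally to parametric networks. It also controls one more derivative and uses a number of blocks that is independent of the accuracy.
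\end{abstract}

\section{Introduction}
\label{sec:intro}

A mechanical system subject to friction or external driving is described by the forced Hamiltonian equations
\begin{equation}
\label{eq:system}
\dot q=\frac{\partial H}{\partial p}(q,p,t),\qquad\qquad
\dot p=-\frac{\partial H}{\partial q}(q,p,t)+f(q,p,t)
\end{equation}
on the phase space $T^*Q\simeq\R^n\times\R^n$. To learn the flow of such a system, Brantner and Tyranowski \cite{BT} introduced Generalized Forced Hamiltonian Neural Networks (GFHNNs) and their parametric version (PGFHNNs). Their main theoretical result is that these networks are universal approximators \cite[Theorems~3.4 and~4.1]{BT}. Our aim is to prove both theorems by a direct calculation. We first describe the existing proof and the earlier ideas on which ours draws.

\subsection{Approximation of symplectic maps}

Turaev \cite{Turaev} showed that symplectic diffeomorphisms can be approximated, together with their derivatives, by compositions of H\'enon-like maps. This result underlies the universality of SympNets \cite{Jin}, which belong to the class of Generalized Hamiltonian Neural Networks \cite{Horn}. For linearly damped systems, approximation theorems have been obtained by a rescaling that reduces the problem to the symplectic case \cite{Gong,Xu}.

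\subsection{The extension to forced systems}

The proof in \cite{BT}, which is the only one known to us for GFHNNs, is also a reduction to the symplectic case. It begins with a $C^r$ convergence theorem for one-step methods, proved by induction with the Fa\`a di Bruno formula and discrete Gr\"onwall estimates. That theorem is applied to a Lie-Trotter splitting of \eqref{eq:system}. Each implicit symplectic substep is then approximated by means of Turaev's theorem, and each of the resulting H\'enon-like maps is written as four blocks. Finally, the functions defining the blocks are replaced by perceptrons.

We retain only this last step. The force in a block may depend arbitrarily on $(q,p)$, so a block can change the momentum at will. One block can therefore store a desired increment of the position in the momentum. A second block can transfer that increment to the position and then correct the momentum. In this way a short piece of the flow is reproduced exactly, and there is no discretization error to estimate.

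\subsection{Exact decompositions: twist maps and invertible networks}

Our construction has two close predecessors. The first is the decomposition of a Hamiltonian map into twist maps, due to Le Calvez, Banyaga and Gol\'e \cite[Lemma~3.4]{Gole}. There one subdivides the time interval and inserts a free motion and its inverse into every step. We use the same device.

The second is the approximation theory of invertible neural networks developed by Teshima et al.\ \cite{Teshima}, and extended to derivatives in \cite{Ishikawa,Lyu} and to parameters in \cite{Lyu}; see also \cite{Bartlett} for near-identity factorizations. From that theory we take the general plan: pass to compact support, factor into near-identity maps, and approximate factor by factor. Those works split a near-identity map into transformations of a single coordinate, and their networks contain additional invertible linear layers. What we add is the formula \eqref{eq:chain}, which turns a near-identity map directly into two GFHNN blocks. No result from the papers cited in this subsection is assumed below.

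\subsection{Outline of the paper}

Section~\ref{sec:setting} fixes the setting and states the classical facts that we use. Section~\ref{sec:gfhnn} proves the universal approximation theorem for GFHNNs, and Section~\ref{sec:pgfhnn} proves its parametric version. Section~\ref{sec:summary} contains concluding comments.

\section{Forced Hamiltonian systems and Lagrange-d'Alembert maps}
\label{sec:setting}

\subsection{Lagrange-d'Alembert maps}

The setting is that of \cite[Section~2]{BT}. We call the final time $\tau$, reserving $T$ for kinetic energies.

\begin{assume}[{\bf Standing assumptions}]
\label{ass:standing}
For an integer $r\ge0$ and a time $\tau>0$:
\begin{enumerate}[label=(\roman*)]
\item $H$ is of class $C^{r+2}$ and $f$ is of class $C^{r+1}$ on $T^*Q\times[0,\tau]$;
\item $(q,p)\mapsto\big(q,\frac{\partial H}{\partial p}(q,p,t)\big)$ is a diffeomorphism for each $t$;
\item every solution of \eqref{eq:system} extends to all of $[0,\tau]$.
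\end{enumerate}
\end{assume}

Write \eqref{eq:system} as $\dot z=X(z,t)$ with $z=(q,p)$, and let $F_{t,t_0}$ be its flow. The field $X$ is of class $C^{r+1}$. Recall that for any $C^{r+1}$ vector field, solutions are unique and the flow is $C^{r+1}$ jointly in $(t,t_0,z)$ \cite[Chapter~V]{Hartman}.

\begin{define}[{\bf Lagrange-d'Alembert map}]
The set $LdA^{r+1}(T^*Q)$ of Lagrange-d'Alembert maps consists of the maps $F_{\tau,0}$ of all systems that satisfy Assumption~\ref{ass:standing}.
\end{define}

\subsection{Three classical facts}

Vectors carry the Euclidean norm and matrices the operator norm. For compact $K$ we put $\|u\|_{C^s(K)}=\max_{|\alpha|\le s}\sup_K\|\partial^\alpha u\|$. Convergence in $C^s_\loc$ means convergence in this seminorm for every $K$. Let $s\ge1$.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F:inverse}
\emph{If $u\in C^s(\R^d,\R^d)$ and $\sup\|Du\|<1$, then $\id+u$ is a $C^s$ diffeomorphism of $\R^d$.}

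Indeed, $z\mapsto y-u(z)$ is a contraction for each $y$, so $\id+u$ is bijective. Its derivative is invertible everywhere, so the inverse function theorem applies.

\item\label{F:composition}
\emph{If $u_j\to u$ and $v_j\to v$ in $C^s_\loc(\R^d,\R^d)$, then $u_j\circ v_j\to u\circ v$ in $C^s_\loc$.}

Indeed, for compact $K$ the sets $v_j(K)$ lie in one closed ball. On that ball $\partial^\alpha u_j$ converges uniformly to the uniformly continuous function $\partial^\alpha u$, for $|\alpha|\le s$. Hence $(\partial^\alpha u_j)\circ v_j\to(\partial^\alpha u)\circ v$ uniformly on $K$, and the chain rule gives the claim.

\item\label{F:Hornik}
\emph{If $\sigma\in C^s(\R)$ is bounded and non-constant, then every function in $C^s(\R^d)$ is a $C^s_\loc$ limit of perceptrons $x\mapsto\sum_{k=1}^M c_k\,\sigma(w_k\cdot x+\theta_k)$.}

This is Hornik's theorem \cite[Theorem~3]{Hornik}, which is also used in \cite{BT}. It applies to vector-valued functions componentwise.
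\end{enumerate}

\section{Generalized Forced Hamiltonian Neural Networks}
\label{sec:gfhnn}

\subsection{Neural network architecture}

Given $T,U:\R^n\to\R$ and $f:\R^{2n}\to\R^n$, the \emph{Lagrange-d'Alembert-Euler map} $LDE_{T,U,f}$ sends $(q,p)$ to $(q',p')$, where
\begin{equation}
\label{eq:LDE}
q'=q+\frac{\partial T}{\partial p}(p),\qquad\qquad
p'=p-\frac{\partial U}{\partial q}(q')+f(q',p).
\end{equation}
Fix a bounded non-constant activation function $\sigma\in C^{r+2}(\R)$. As in \cite{BT}, $LDE^{r+1}_{\mathcal N_\sigma}(T^*Q)$ is the set of maps \eqref{eq:LDE} in which $T$, $U$ and $f$ are multilayer perceptrons with activation $\sigma$. A GFHNN is a finite composition of such blocks.

We only need blocks with $U=0$. Such a block is a drift followed by a kick:
\begin{equation}
\label{eq:driftkick}
LDE_{T,0,f}=B_f\circ A_T,\qquad
A_T(q,p)=\Big(q+\frac{\partial T}{\partial p}(p),\,p\Big),\qquad
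B_f(q,p)=\big(q,\,p+f(q,p)\big).
\end{equation}
From now on we set
\begin{equation}
T_i(p)=\tfrac12(-1)^i\|p\|^2,\qquad\text{so that}\qquad A_{T_i}(q,p)=\big(q+(-1)^ip,\,p\big).
\end{equation}

\subsection{Universal approximation theorem for GFHNNs}

The first proposition is the key identity, and the second applies it along the flow.

\begin{prop}
\label{prop:two}
Let $\psi\in C^{r+1}(\R^{2n},\R^{2n})$ satisfy $\|D\psi-\Id\|\le\frac12$ everywhere. Then there are $f_1,f_2\in C^{r+1}(\R^{2n},\R^n)$ such that
\begin{equation}
\psi=LDE_{T_2,0,f_2}\circ LDE_{T_1,0,f_1}.
\end{equation}
\end{prop}

\begin{proof}
Write $\psi=\id+(a,b)$ with $a,b:\R^{2n}\to\R^n$. Since $\|D(a,a)\|=\sqrt2\,\|Da\|\le\sqrt2/2<1$, the map $h=\id+(a,a)$ is a $C^{r+1}$ diffeomorphism by \ref{F:inverse}. Define
\begin{equation}
\label{eq:forces}
f_1(q,p)=a(q+p,p),\qquad\qquad f_2=(b-a)\circ h^{-1}.
\end{equation}
With $a$ and $b$ evaluated at the initial point $(q,p)$, the two blocks act as follows:
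\begin{equation}
\label{eq:chain}
(q,p)\xmapsto{A_{T_1}}(q-p,\,p)\xmapsto{B_{f_1}}(q-p,\,p+a)
\xmapsto{A_{T_2}}(q+a,\,p+a)\xmapsto{B_{f_2}}(q+a,\,p+b).
\end{equation}
The last arrow holds because $(q+a,p+a)=h(q,p)$. The final point is $\psi(q,p)$.
\end{proof}

\begin{prop}
\label{prop:exact}
Let $\varphi\in LdA^{r+1}(T^*Q)$ and let $K\subset T^*Q$ be compact. Then there are $m\in\mathbb N$ and $f_1,\ldots,f_m\in C^{r+1}(\R^{2n},\R^n)$ such that, on a neighborhood of $K$,
\begin{equation}
\label{eq:exact}
\varphi=LDE_{T_m,0,f_m}\circ\cdots\circ LDE_{T_1,0,f_1}.
\end{equation}
\end{prop}

\begin{proof}
Let $\varphi=F_{\tau,0}$, and let $K'$ be a compact neighborhood of $K$. Choose $\chi\in C_c^\infty(\R^{2n})$ equal to $1$ on the compact set $\{F_{t,0}(z)\mid t\in[0,\tau],\,z\in K'\}$. The field $\chi X$ is $C^{r+1}$ and has compact support, so its flow $G_{t,t_0}$ exists for all $t,t_0\in[0,\tau]$. For $z\in K'$ the curve $t\mapsto F_{t,0}(z)$ is also a trajectory of $\chi X$. Hence, for any $N$ and $t_k=k\tau/N$,
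\begin{equation}
\label{eq:steps}
\varphi=G_{\tau,0}=G_{t_N,t_{N-1}}\circ\cdots\circ G_{t_1,t_0}\qquad\text{on }K'.
\end{equation}
The function $(t,t',z)\mapsto DG_{t,t'}(z)-\Id$ on $[0,\tau]^2\times\R^{2n}$ is continuous and vanishes for $z\notin\operatorname{supp}\chi$, so it is uniformly continuous. It also vanishes for $t=t'$. For large $N$ we therefore have $\|DG_{t_k,t_{k-1}}-\Id\|\le\frac12$ everywhere, for all $k$. Applying Proposition~\ref{prop:two} to each factor in \eqref{eq:steps} gives \eqref{eq:exact} with $m=2N$.
\end{proof}

The next theorem contains \cite[Theorem~3.4]{BT}, where the error is measured in $C^r(K)$ and $m$ may depend on $\epsilon$.

\begin{thm}[{\bf Universal approximation theorem for GFHNNs}]
\label{thm:main}
Suppose that $r\ge0$, $\varphi\in LdA^{r+1}(T^*Q)$, and $K\subset T^*Q$ is compact. There is an $m\in\mathbb N$ such that for each $\epsilon>0$ one can find $m$ blocks $LDE_{\tilde T_i,\tilde U_i,\tilde f_i}\in LDE^{r+1}_{\mathcal N_\sigma}(T^*Q)$ with
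\begin{equation}
\big\|\varphi-LDE_{\tilde T_m,\tilde U_m,\tilde f_m}\circ\cdots\circ LDE_{\tilde T_1,\tilde U_1,\tilde f_1}\big\|_{C^{r+1}(K)}<\epsilon.
\end{equation}
\end{thm}

\begin{proof}
Take the factorization \eqref{eq:exact}, and let each $\tilde U_i$ be the zero perceptron. By \ref{F:Hornik} there are sequences of perceptrons $\tilde T_{i,j}\to T_i$ in $C^{r+2}_\loc$ and $\tilde f_{i,j}\to f_i$ in $C^{r+1}_\loc$ as $j\to\infty$. By \eqref{eq:driftkick}, $A_{\tilde T_{i,j}}\to A_{T_i}$ and $B_{\tilde f_{i,j}}\to B_{f_i}$ in $C^{r+1}_\loc$. By \ref{F:composition}, the corresponding GFHNNs converge in $C^{r+1}_\loc$ to the right-hand side of \eqref{eq:exact}, which equals $\varphi$ near $K$. Any sufficiently large $j$ gives the claim.
\end{proof}

\paragraph{Remark.} The number of blocks can be made explicit. If $\|D_z(\chi X)\|\le L$ with $L>0$, the variational equation gives $\|DG_{t,t'}-\Id\|\le e^{L|t-t'|}-1$. Since $e^{1/3}<3/2$, one may take $m=2\lceil3L\tau\rceil$. If $D_zX$ is itself bounded by $L$, the cutoff can be omitted. For example, the damped oscillators in \cite[Section~6.1]{BT} have $X=(p,-q-\nu p)$ with $0<\nu\le\frac12$ and $\tau=0.13$. There $L=\frac32$ is admissible, and two blocks suffice for every accuracy.

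\section{Parametric Generalized Forced Hamiltonian Neural Networks}
\label{sec:pgfhnn}

\subsection{Parametric systems and architecture}

Now let $H$ and $f$ depend also on a parameter $\mu$ in an open set $I\subset\R^l$. Condition (i) of Assumption~\ref{ass:standing} is imposed jointly in $(q,p,t,\mu)$, and conditions (ii) and (iii) are imposed for each $\mu$. The resulting maps $F_{\tau,0}:T^*Q\times I\to T^*Q$ form the set $LdA^{r+1}(T^*Q,I)$. The blocks become
\begin{equation}
LDE^\aug_{T,U,f}(q,p,\mu)=\big(LDE_{T(\cdot,\mu),U(\cdot,\mu),f(\cdot,\cdot,\mu)}(q,p),\,\mu\big).
\end{equation}
Those in which $T$, $U$ and $f$ are perceptrons with activation $\sigma$ form the set $LDE^{r+1}_{\mathcal N_\sigma}(T^*Q,I)$, and their compositions are the PGFHNNs. The splitting \eqref{eq:driftkick} remains valid, with drifts and kicks that leave $\mu$ fixed. We write $\pi(q,p,\mu)=(q,p)$.

\subsection{Universal approximation theorem for PGFHNNs}

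The following statement contains \cite[Theorem~4.1]{BT}.

\begin{thm}[{\bf Universal approximation theorem for PGFHNNs}]
\label{thm:parametric}
Suppose that $r\ge0$, $\varphi\in LdA^{r+1}(T^*Q,I)$, and $K\subset T^*Q\times I$ is compact. There is an $m\in\mathbb N$ such that for each $\epsilon>0$ one can find $m$ blocks $LDE^\aug_{\tilde T_i,\tilde U_i,\tilde f_i}\in LDE^{r+1}_{\mathcal N_\sigma}(T^*Q,I)$ with
\begin{equation}
\big\|\varphi-\pi\circ LDE^\aug_{\tilde T_m,\tilde U_m,\tilde f_m}\circ\cdots\circ LDE^\aug_{\tilde T_1,\tilde U_1,\tilde f_1}\big\|_{C^{r+1}(K)}<\epsilon.
\end{equation}
\end{thm}

\begin{proof}
Adjoin the equation $\dot\mu=0$. The field $(X,0)$ on $T^*Q\times I$ is $C^{r+1}$, and its flow from $0$ to $\tau$ is $\varphi^\aug(q,p,\mu)=(\varphi(q,p,\mu),\mu)$. Choose $K'$ and $\chi$ for this flow as in Proposition~\ref{prop:exact}, with $K'$ and $\operatorname{supp}\chi$ compact in $T^*Q\times I$. Extended by zero, $(\chi X,0)$ is a compactly supported $C^{r+1}$ field on $\R^{2n+l}$. The same uniform continuity argument shows that $\varphi^\aug$ agrees on $K'$ with a composition of $N$ maps $\psi\in C^{r+1}(\R^{2n+l},\R^{2n+l})$, each satisfying $\|D\psi-\Id\|\le\frac12$.

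Each factor fixes $\mu$, so $\psi=\id+(a,b,0)$. By \ref{F:inverse}, $h=\id+(a,a,0)$ is a $C^{r+1}$ diffeomorphism of $\R^{2n+l}$. Thus
\[
f_1(q,p,\mu)=a(q+p,p,\mu),\qquad\qquad f_2=(b-a)\circ h^{-1}
\]
are $C^{r+1}$ in all variables, and \eqref{eq:chain}, read at fixed $\mu$, gives $\psi=LDE^\aug_{T_2,0,f_2}\circ LDE^\aug_{T_1,0,f_1}$.

Hence $\varphi^\aug$ is a composition of $m=2N$ blocks near $K$. Take $\tilde U_i=0$, and use \ref{F:Hornik} to approximate $T_i$ in $C^{r+2}_\loc(\R^{n+l})$ and $f_i$ in $C^{r+1}_\loc(\R^{2n+l},\R^n)$. By \ref{F:composition} the resulting PGFHNNs converge to $\varphi^\aug$ in $C^{r+1}(K)$. Applying $\pi$ finishes the proof.
\end{proof}

\section{Summary}
\label{sec:summary}

Near any compact set, a Lagrange-d'Alembert map is exactly a finite composition of Lagrange-d'Alembert-Euler maps with kinetic energies $\pm\frac12\|p\|^2$ and no potential. Given this factorization, the universal approximation theorems for GFHNNs and PGFHNNs follow from the density of ordinary perceptrons. Higher accuracy requires wider perceptrons, but no additional blocks.

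The proof uses neither Assumption~\ref{ass:standing}(ii) nor the Hamiltonian form of $X$. The conclusions therefore hold for every $C^{r+1}$ vector field on $\R^{2n}$ whose flow exists on $[0,\tau]$. On the other hand, the forces \eqref{eq:forces} need not vanish when the physical force does. The argument is thus specific to networks with forcing, and it does not replace Turaev's theorem in the theory of symplectic networks.

\end{document}
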